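# How Many External Statistics Does Certifiably Fair Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The CRAB framework of Zhu, Galhotra, Sabri and Salimi certifies the fairness of classifiers trained under selection bias. Its exact certificate uses a statistic of the target population for each of the $k$ value combinations of the attributes that drive selection. This paper determines how far that requirement can be reduced. We consider statistical parity and equality of opportunity for two groups, with tolerance at most $1/4$ and unrestricted probabilistic classifiers. The learner knows the biased distribution and the two group totals, and may request $m$ exact linear statistics in each of $r$ rounds.

Suppose that selection depends only on the features and that $r$ is fixed. For deterministic learners, the best worst-case excess target loss of a certified classifier is $\Theta(1/m)$ for $r=1$ and $\Theta(m^{-3r/2})$ for $r\ge2$. For randomized learners it is $m^{-(2r-1)}$, up to a factor $O(\log m)$. The upper bounds do not depend on $k$, and the lower bounds hold even if no certificate is required. In contrast, $\Omega(k)$ statistics can be necessary if selection depends on the label, or if loss is measured on the biased data, as in CRAB's training objective.

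## 1 Introduction

A classifier that is fair on its training data can be unfair after deployment if the training records were selected in a biased way. Zhu et al. [1] address this with **consistent range approximation**. They bound a fairness query over all populations consistent with the biased data and the available side information. Their system, CRAB, trains a model whose **consistent upper bound** (CUB) is small.

The strength of the certificate depends on the **external data**. Without any, CRAB compares the most extreme strata of the two groups, and forcing that bound to zero can cost accuracy. With the target frequency of every stratum, it computes the query exactly. As its authors point out, this table may be too large to collect. We ask how many numbers are really needed to train a classifier that is certifiably fair and nearly as accurate as the best fair one.

**Example 1.1.** A lender's records were selected according to 30 binary features, so the table has about $10^9$ entries. A statistical office publishes the sizes of the two protected groups and answers aggregate queries in batches. One batch of 403 statistics, spent on a histogram of risk scores, certifies exact statistical parity with excess loss at most $10^{-2}$. In two batches, the same number of statistics gives the same certificate with excess loss at most $4\cdot10^{-6}$ (Example 3.4).

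We determine this **trade-off between statistics, rounds and accuracy** when selection depends only on the features. The model has two groups with known totals, a known biased distribution, exact answers and unrestricted probabilistic classifiers. Fairness is statistical parity or equality of opportunity, with tolerance $\tau\le1/4$. With $m$ statistics per round, the worst-case excess loss has the following order.

| Learner | $r=1$ | $r=2$ | $r=3$ | fixed $r\ge 2$ |
|---|---|---|---|---|
| Standard $m$-ary threshold search | $m^{-1}$ | $m^{-2}$ | $m^{-3}$ | $m^{-r}$ |
| Best deterministic | $m^{-1}$ | $m^{-3}$ | $m^{-9/2}$ | $m^{-3r/2}$ |
| Best randomized, up to a factor $\log m$ | $m^{-1}$ | $m^{-3}$ | $m^{-5}$ | $m^{-(2r-1)}$ |

Thus a second round reduces the number of statistics that a deterministic learner needs for excess loss $\varepsilon$ from $\Theta(\varepsilon^{-1})$ to $\Theta(\varepsilon^{-1/3})$. Randomization improves the exponent from the third round on, and not before.

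Our learners use no target labels, and their certificates always hold **(Section 3)**. The lower bounds allow arbitrary real-valued linear statistics, and they apply to any learner whose output is fair on the true target **(Section 4)**. Certification therefore does not change the exponents.

We also identify two settings in which **the table cannot be compressed** by more than a constant factor in the worst case. One is label-dependent selection. The other is the training problem of [1], which minimizes loss on the biased data subject to fairness on the target **(Section 5)**.

Section 2 sets up the model, and Section 6 discusses earlier work.

## 2 Preliminaries and Background

| Symbol | Meaning |
|---|---|
| $\boldsymbol X,S,Y,C$ | Features, protected attribute, label, selection variable |
| $\Omega,\Delta$ | Target and biased distributions |
| $\boldsymbol U,k$ | Attributes defining the strata, number of strata |
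| $\beta_s$ | Total of group $s$ |
| $m,r$ | Statistics per round, number of rounds |

All domains are finite, $Y\in\{0,1\}$, and $S\in\{s_0,s_1\}$ is one of the features. A *classifier* is any map $h:\mathrm{Dom}(\boldsymbol X)\to[0,1]$, giving the probability of predicting 1. Its expected zero-one loss is $\mathrm{Loss}_\Omega(h)$.

**Algorithmic fairness.** Let $E$ be the sure event for *statistical parity*, and the event $Y=1$ for *equality of opportunity* [2]. The *group totals* $\beta_s=\Pr_\Omega(S=s,E)$ are assumed positive. The fairness query is

$$F_\Omega(h)=\big|\mathbb E_\Omega[h\mid s_1,E]-\mathbb E_\Omega[h\mid s_0,E]\big|.$$

A classifier is *$\tau$-fair* if $F_\Omega(h)\le\tau$. Its *excess loss* is $\mathrm{Loss}_\Omega(h)$ minus the least loss of a $\tau$-fair classifier. All results hold for both fairness notions.

### 2.1 Selection Bias and Repairs

The biased distribution is $\Delta=\Omega(\cdot\mid C=1)$. Following [1], we ignore sampling error and treat $\Delta$ as known. Let $\boldsymbol U\subseteq\boldsymbol X\cup\{Y\}$ consist of $S$ and the parents of $C$. The $k$ values that $\boldsymbol U$ takes are the *strata*, and each is assumed to have a positive probability of selection. Then

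$$\Omega=\sum_{u}p_u\,\Delta(\cdot\mid u)$$

for a positive probability vector $p$, the *table*. Conversely, every such $p$ is consistent with $\Delta$: take $\Pr(C=1\mid u)$ proportional to $\Delta(u)/p_u$. These distributions are the *possible repairs*, and the target may be any of them. Further constraints from a causal diagram only remove repairs, so our upper bounds remain valid under them.

### 2.2 Learning from External Statistics

**Definition 2.1 (Learner).** A *statistic* is a value $\mathbb E_\Omega[\varphi(\boldsymbol X,Y)]$ for a real function $\varphi$, or equivalently a linear form in $p$. An *$(m,r)$-learner* is given $\Delta$, $\boldsymbol U$, $\tau$ and the group totals. In each of $r$ rounds it requests at most $m$ statistics, chosen using the answers from earlier rounds. It then returns a classifier $h$. Here $\mathrm{CUB}(h)$ is the supremum of the fairness query over all repairs that agree with the totals and the answers. Randomized learners are assumed measurable.

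**Problem 2.2.** Let $e_{\rm det}(m,r)$ be the infimum of the $\varepsilon$ with the following property. For every $\Delta$ and $\boldsymbol U$ with $Y\notin\boldsymbol U$, some deterministic $(m,r)$-learner achieves $\mathrm{CUB}(h)\le\tau$ and excess loss at most $\varepsilon$ on every target. Define $e_{\rm rand}(m,r)$ likewise for randomized learners, requiring the certificate always and the loss bound with probability at least $2/3$. Determine both quantities.

## 3 Certifiably Fair Classification from Few Statistics

In this section $Y\notin\boldsymbol U$, and $\tau\in[0,1]$ is arbitrary.

### 3.1 Reduction to a Quantile Search

Optimal fair classifiers are known to be group-wise threshold rules [2, 3, 4]. We derive the form of this fact that we need.

The function $\eta(x)=\Pr(Y=1\mid x)$ is the same under $\Delta$ and every repair. So is $\kappa(x)=\Pr(E\mid x)$, which equals $1$ or $\eta(x)$. Points with $\kappa=0$ have label 0 and do not affect fairness, so we reject them. For any other point $x$, in group $s$, define

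$$\mu(x)=\frac{\kappa(x)\Pr_\Omega(x)}{2\beta_s},\qquad z(x)=\pm\,2\beta_s\,\frac{2\eta(x)-1}{\kappa(x)},$$

with sign $+$ for $s_1$ and $-$ for $s_0$. The score $z$ is known. The probability measure $\mu$ is unknown and gives mass $1/2$ to each group. Put $f=1-h$ on $s_1$ and $f=h$ on $s_0$. Substitution gives

$$F_\Omega(h)=\Big|1-2\int f\,d\mu\Big|,\qquad \mathrm{Loss}_\Omega(h)=c_\Omega+\int zf\,d\mu, \tag{1}$$

where $c_\Omega$ does not depend on $h$.

For $B\subseteq\mathbb R$, write $\mu(B)$ for $\mu(z\in B)$. This is a single statistic, and it involves no labels. Let $H(t)=\mu(z<t)$.

For a prescribed value of $\int f\,d\mu$, the loss is minimized by setting $f=1$ in increasing order of $z$ until that value is reached. The resulting loss is convex in the prescribed value and is least at $H(0)$. The optimal $\tau$-fair classifier therefore has $\int f\,d\mu=q$, where $q$ is the point of $[\frac{1-\tau}2,\frac{1+\tau}2]$ nearest to $H(0)$. Our learners request $H(0)$ in the first round. Their other requests in that round do not depend on $q$.

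A *cell* is an interval $J=[a,b)$, and its *area* is $\mu(J)|J|$. It is *critical* if $H(a)\le q\le H(b)$. Every partition of a critical cell into finitely many cells contains a critical cell.

The cell $[-2,2)$ is critical. Indeed, $(2\eta-1)/\kappa\le1$ gives $z<2$ on $s_1$ and $z>-2$ on $s_0$. Hence $H(-2)\le\frac12\le H(2)$, and $q$ lies between $\frac12$ and $H(0)$.

**Proposition 3.1.** *A learner that has requested $H(a)$ and $H(b)$ for a critical cell $J=[a,b)$ can return a classifier with $\mathrm{CUB}\le\tau$ and excess loss at most the area of $J$.*

*Proof.* Set $f=1$ for $z<a$ and $f=0$ for $z\ge b$. On $J$, let $f$ be a constant in $[0,1]$ that makes $\int f\,d\mu=q$. This integral is determined by $H(a)$ and $H(b)$, so by (1) the classifier is $\tau$-fair on every consistent repair. An optimal $f^*$ agrees with $f$ outside $J$ and has the same integral over $J$. Their losses differ by at most $\mu(J)|J|$. ∎

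### 3.2 Three Ways to Spend a Round

Threshold search reduces only the length of the critical cell. We reduce its mass as well.

**Definition 3.2 (Cover).** A *cover* is a finite family of cells, at least one of them critical, with known bounds $w_J\ge\mu(J)$. Its potentials are

$$\Psi=\sum_J w_J|J|,\qquad \Phi=\sum_J\sqrt{w_J|J|}.$$

Always $\Psi\le\Phi^2$. The initial cover is $[-2,2)$ with bound 1, so $\Psi=\Phi^2=4$. Primes denote potentials after a round, and we read $0/0$ as $0$.

**Proposition 3.3.** *Given a cover with $O(n)$ cells, one deterministic round of $O(n)$ statistics can produce either of the following.*

- ***Split:*** *a critical cell of area at most $\Psi/n$, with $H$ known at its endpoints.*
- ***Fold:*** *a cover with at most $n$ cells and $\Psi'\le\Phi^2/n^2$.*

*Proof.* For Split, cut each $J$ into $\max(1,\lceil nw_J|J|/\Psi\rceil)$ equal pieces and request $H$ at all endpoints. There are $O(n)$ pieces, each of area at most $\Psi/n$. The answers identify a critical one.

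For Fold, put

$$n_J=\max\Big(1,\big\lceil n\sqrt{w_J|J|}/\Phi\big\rceil\Big),\qquad\text{so that}\quad \sum_J n_J=O(n),\quad \frac{w_J|J|}{n_J^2}\le\frac{\Phi^2}{n^2}. \tag{2}$$

Cut $J$ into $n_J$ equal *bins*, and each bin into $n_J$ equal *slots*. Request $H$ at the bin endpoints. For each $i$, also request the total mass $c_{J,i}$ of the $i$-th slots of all bins of $J$. The answers identify a critical bin of some $J$. Its slots, with the bounds $c_{J,i}$, form a cover with $\Psi'=\sum_i c_{J,i}|J|/n_J^2\le w_J|J|/n_J^2$. ∎

**Example 3.4 (Example 1.1 continued).** Take $n=100$. Fold uses 202 statistics, including $H(0)$. Split then uses at most 201 and leaves area at most $4/100^3$. A single Split into 401 pieces also uses at most 403 statistics, but guarantees only $4/401$.

Fold bounds $\Psi'$ in terms of $\Phi$, so its gain cannot simply be iterated. The third operation bounds $\Phi'$. It relies on a bisection whose errors may grow with depth. The *level-$j$ subcells* of a cell are its $2^j$ equal parts.

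**Lemma 3.5.** *Let $B=[a,b)$ be critical, let $D_j=\rho\,2^{j/2}$, and suppose $D_L\ge\mu(B)$. There are two bisection searches of depth $L$ with the following property. If, at each step $j$, each search receives $H$ at its current midpoint with error at most $D_j$, they yield a cover with at most $(L+1)^2$ cells and $\Phi'^2=O(\rho|B|)$.*

*Proof.* Let $\hat H$ be the estimate at step $j$. The first search moves to the right half if $\hat H+D_j<q$, and to the left half otherwise. The second moves to the left half if $\hat H-D_j>q$, and to the right half otherwise. Call their cells after step $j$ respectively $[a_j,a'_j)$ and $[b'_j,b_j)$. By induction:

- $H(a'_j)\ge q-2D_j$, and either $a_j=a$ or $H(a_j)<q$;
- $H(b'_j)\le q+2D_j$, and either $b_j=b$ or $H(b_j)>q$.

In particular, every critical level-$L$ subcell lies in $[a_L,b_L)$.

Put $P_i=[a'_{i+1},a'_i)$ for $0\le i<L$ and $P_L=[a_L,a'_L)$. Put $Q_j=[b'_j,b'_{j+1})$ for $0\le j<L$ and $Q_L=[b'_L,b_L)$. The $P_i$ partition $[a_L,b)$, the $Q_j$ partition $[a,b_L)$, and all are unions of level-$L$ subcells. So some $P_i\cap Q_j$ contains a critical cell and is itself critical.

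At the left end of $P_i$ we have $H\ge q-2D_{i+1}$, and at the right end of $Q_j$ we have $H\le q+2D_{j+1}$. For index $L$ these bounds follow from $D_L\ge\mu(B)$. With $l=\max(i,j)$, the cell $P_i\cap Q_j$ thus has mass at most $4D_{l+1}$ and length at most $2^{-l}|B|$. The nonempty intersections form a cover with

$$\Phi'\le\sum_{l\ge0}(2l+1)\sqrt{4\rho\,2^{(l+1)/2}\,2^{-l}|B|}=O\big(\sqrt{\rho|B|}\big).\qquad∎$$

We obtain the estimates from Count-Min hashing [5] and from a deterministic analogue based on polynomial codes [6], using fewer counters at deeper levels.

**Proposition 3.6 (Sketch).** *One round of $O(n)$ statistics can produce a cover with $O(n)$ cells such that:*

1. *$\Phi'^2=O(\Phi^2/n^{3/2})$, deterministically, starting from a cover with one cell;*
2. *$\Phi'^2=O(\Phi^2/(\delta n^2))$, with probability at least $1-\delta$, starting from a cover with $O(n)$ cells, for any $\delta\in(0,1)$.*

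*Proof.* Cut each $J$ into $n_J$ bins as in (2), and request $H$ at their endpoints. We apply Lemma 3.5 to the first critical bin $B=[a,b)$.

At step $i$, a search estimates the mass of the left half of its current cell. This half is a level-$i$ subcell, and we call the absolute error $e_i$. If $x$ is the midpoint at step $j$, then $H(x)-H(a)$ is a sum of some of the masses estimated so far. It therefore suffices to ensure $e_1+\dots+e_j\le D_j$. We use $\sum_{i\le j}2^{i/4}\le7\cdot2^{j/4}$ and $\sum_{j\ge1}2^{-j/4}\le6$.

(1) Use $n$ bins, $\rho=25w_J/\sqrt n$ and $L=\lceil\log_2n\rceil$, so that $D_L\ge w_J$. For $1\le j\le L$, put $y_j=2\sqrt n\,2^{-j/4}\ge(8n)^{1/4}$ and choose a prime $N_j\in[y_j,2y_j]$. The bins together have at most $2n^2\le N_j^8$ level-$j$ subcells. Assign them distinct polynomials of degree at most 7 over $\mathbb F_{N_j}$.

For each point of $\mathbb F_{N_j}^2$, request the total mass of the subcells whose polynomial passes through it. This takes $\sum_jN_j^2=O(n)$ statistics. Estimate the mass of a subcell by averaging the $N_j$ answers along its polynomial. Distinct polynomials share at most 7 points, so $e_j\le7w_J/N_j\le3.5\cdot2^{j/4}w_J/\sqrt n$. Hence $e_1+\dots+e_j\le D_j$, and $\Phi'^2=O(\rho|B|)=O(w_J|J|/n^{3/2})$.

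(2) For each $J$, take $\rho=84w_J/(\delta n_J)$ and $L=\lceil2\log_2n_J\rceil$, so that $D_L\ge w_J$. For $1\le j\le L$, assign the level-$j$ subcells of all bins of $J$ independently and uniformly to $\lceil n_J2^{-j/4}\rceil$ buckets. Request the mass of every bucket, which takes $O(n_J)$ statistics. Estimate the mass of a subcell by that of its bucket.

The subcell examined at step $j$ does not depend on the level-$j$ assignment, so $\mathbb E\,e_j\le2^{j/4}w_J/n_J$. By Markov's inequality, $e_1+\dots+e_j>D_j$ has probability at most $\frac{\delta}{12}2^{-j/4}$. The sum over all steps and both searches is at most $\delta$. Outside this event, $\Phi'^2=O(w_J|J|/(\delta n_J^2))$, and (2) applies.

In both cases the number of cells is at most $(L+1)^2=O(n)$. ∎

### 3.3 The Learners

**Proposition 3.7.** *For fixed $r$,*

$$e_{\rm det}(m,1)=O(m^{-1}),\qquad e_{\rm det}(m,r)=O(m^{-3r/2})\ \ (r\ge2),\qquad e_{\rm rand}(m,r)=O(m^{-(2r-1)}).$$

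*Proof.* We may assume that $m$ is large. Let $n$ be a small constant multiple of $m$. Every learner below ends with Split and applies Proposition 3.1.

For $r=1$, use Split alone. Fold followed by Split turns a cover into a single cell of area at most $\Phi^2/n^3$, whose mass is known. For even $r$, repeat this pair $r/2$ times. For odd $r\ge3$, apply the deterministic Sketch and then $(r-1)/2$ pairs.

The randomized learner applies the randomized Sketch $r-1$ times with $\delta=1/(3r)$, and then Split. With probability at least $2/3$, the final area is $O(n^{-2(r-1)-1})$. If some round finds no critical cell, the learner returns a constant classifier, whose CUB is zero. Otherwise its certificate rests only on exact values of $H$. So the certificate holds even when a sketch fails. ∎

## 4 Lower Bounds

Throughout this section $\tau\in[0,1/4]$. We use only that the learner's output is $\tau$-fair on the true target.

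### 4.1 The Median Game

An *$(m,r)$-player* knows a finite set $T\subset(0,1)$. In each of $r$ rounds it requests $m$ linear forms of an unknown probability vector $\nu$ on $T$. It then outputs $g:T\to[-1,1]$ and incurs the *regret*

$$R(\nu,g)=\min_{t\in[0,1]}\int|x-t|\,d\nu-\min_{t\in[0,1]}\int(x-t)g(x)\,d\nu .$$

If $t_0$ is a median of $\nu$, it attains the first minimum. Writing $x-t=(x-t_0)+(t_0-t)$ in the second gives

$$R(\nu,g)\ \ge\ \int|x-t_0|\,\big|g(x)-\mathrm{sgn}(x-t_0)\big|\,d\nu+\min(t_0,1-t_0)\,\Big|\int g\,d\nu\Big|. \tag{3}$$

A distribution $\nu'$ *embeds* $\nu$ in an open interval $I$ with weight $w$ if its restriction to $I$ is $w$ times the copy of $\nu$ rescaled to $I$, and it has equal masses on the two sides of $I$. In that case

$$R(\nu',g)\ \ge\ w\,|I|\,R(\nu,g_I), \tag{4}$$

where $g_I$ is the rescaled restriction of $g$. To see this, restrict both minima to $t\in\bar I$. The first is unchanged, because $\bar I$ contains a median, and the second can only increase. The mass outside $I$ then contributes a constant to the first integral, and at most that constant to the second.

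**Proposition 4.1.** *For every $T$ there is an instance with $Y\notin\boldsymbol U$ and at most $|T|+3$ strata with the following property. Suppose that an $(m,r)$-learner returns a $\tau$-fair classifier of excess loss at most $\varepsilon$ on every target. Then, for every $\gamma>0$, some $(m,r)$-player has regret at most $32\varepsilon+\gamma$ on every $\nu$. The player is deterministic if the learner is, and otherwise has the same guaranteed success probability.*

*Proof.* Let $\boldsymbol X=\boldsymbol U$. Both group totals equal $\beta$, where $\beta=1/2$ for statistical parity and $\beta=1/8$ for equality of opportunity. In the notation of Section 3.1, the strata are as follows.

- Group $s_1$ has a stratum for each $x\in T$, with $\mu(x)=\nu(x)/2$. Take $\eta=\frac12+\frac x4$ for parity and $\eta=\frac2{4-x}$ for opportunity. In both cases $z=\beta x$.
- Group $s_0$ has a stratum $u^-$ with $\eta=\frac12$ and $\mu=\frac14-\frac\tau2$, and a stratum $u^+$ with $\eta=\frac14$ and $\mu=\frac14+\frac\tau2$. Thus $z(u^-)=0$ and $z(u^+)\ge\beta$.

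Each stratum has target probability $2\beta\mu/\kappa$. For parity these sum to 1. For opportunity they sum to at most $3/4$, and the remainder goes to one more stratum with $\eta=0$, which we may assume is rejected. Let $\Delta$ be uniform on the strata. The target is an affine function of $\nu$, so each statistic costs one linear form. It is a repair whenever $\nu$ has full support.

Let $h$ be $\tau$-fair, and put $g=2h-1=1-2f$ on $T$. By (1), $\int f\,d\mu\ge\mu(u^-)+\frac14$. For every $t\in[0,1]$, therefore,

$$\int zf\,d\mu\ \ge\ \beta t\big(\mu(u^-)+\tfrac14\big)+\int(z-\beta t)f\,d\mu\ \ge\ \frac\beta4\Big[\int x\,d\nu-\int(x-t)g\,d\nu\Big].$$

Now take $f=1$ on $u^-$ and on the lower half of the mass of $\nu$, and $f=0$ elsewhere. This is $\tau$-fair and gives $\int zf\,d\mu=\frac\beta4\big[\int x\,d\nu-\min_t\int|x-t|\,d\nu\big]$. So the excess loss of $h$ is at least $\frac\beta4R(\nu,g)\ge R(\nu,g)/32$.

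To ensure full support, run the learner on the mixture of $\nu$ with the uniform distribution on $T$, giving the latter a positive weight of at most $\gamma/3$. This changes $R$ by at most $\gamma$. ∎

### 4.2 Deterministic Learners

We use round elimination [7] on nested median instances, a pattern familiar from selection lower bounds [8, 9]. Counting bits does not work here, because the answers are exact real numbers. Instead, we cancel the effect of the inner instance on the answers by moving mass outside it. The correction is linear in the inner instance, so later requests remain linear.

Let $T_N=\{(i-\frac12)/N:1\le i\le N\}$. Let $\mathcal D_N$ be the set of probability vectors on $T_N$ with $\|\nu\|_2\le2/\sqrt N$.

**Lemma 4.2.** *Let $M=6m$ and $w=1/(12\sqrt M)$. For any $m$ linear forms on $\mathbb R^{T_{MN}}$, there are an interval $I$ of length $1/M$ and an affine map $\Lambda:\mathcal D_N\to\mathcal D_{MN}$ such that the forms are constant on the image of $\Lambda$, and $\Lambda\nu$ embeds $\nu$ in $I$ with weight $w$.*

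*Proof.* Divide $(0,1)$ into $M$ equal blocks. From the coefficient vector of each form, subtract its mean on each block. Let the columns of $Q$ be an orthonormal basis of the span of the resulting vectors. Each column sums to zero on each block. The original forms at a vector $v$ are determined by $Q^\top v$ and the block sums of $v$.

Since $\|Q\|_F^2\le m$, one of the $2m$ blocks in the middle third, call it $I$, has $\|Q_I\|_F^2\le\frac12$. Here $Q_I$ consists of the rows in $I$, and $Q_O$ of the other rows. Then $G=Q_O^\top Q_O=\mathrm{Id}-Q_I^\top Q_I\succeq\frac12\mathrm{Id}$. Put $K=Q_OG^{-1}Q_I^\top$. We have

$$Q_O^\top K=Q_I^\top,\qquad \|K\|_F^2=\mathrm{tr}(Q_IG^{-1}Q_I^\top)\le1,$$

and $K\nu$ sums to zero on each block.

For $x\notin I$, let $b_x$ be $2/\sqrt N$ times the Euclidean norm of row $x$ of $K$. Then $\|b\|_2\le2/\sqrt N$. By Cauchy–Schwarz, $|K\nu|\le b$ entrywise for every $\nu\in\mathcal D_N$. Define

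$$v=w\nu\ \text{ on } I,\qquad v=w(b-K\nu)\ \text{ outside } I.$$

This vector is nonnegative. Neither its block sums nor $Q^\top v=wQ_O^\top b$ depend on $\nu$. Moreover $\|v\|_2\le6w/\sqrt N=1/(2\sqrt{MN})$, so its total mass is at most $\frac12$.

Each side of $I$ thus has mass at most $\frac12-w$. Obtain $\Lambda\nu$ by adding uniform mass to each side until that side has mass $(1-w)/2$. The added vector does not depend on $\nu$. Each side has at least $MN/3$ points, so the added vector has norm at most $3/(2\sqrt{MN})$. Hence $\Lambda\nu\in\mathcal D_{MN}$. ∎

**Proposition 4.3.** *Every deterministic $(m,r)$-player has regret at least $\frac18(180\,m^{3/2})^{-r}$ on some $\nu\in\mathcal D_{2(6m)^r}$.*

*Proof.* For $r=0$ the output $g$ is fixed, and $\mathcal D_2$ contains all distributions on $\{\frac14,\frac34\}$. If $|g(x)|\ge\frac12$ at one of the two points, (3) gives regret at least $\frac18$ for the point mass there. Otherwise (3) gives regret at least $\frac18$ for the uniform distribution, with $t_0=\frac12$.

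For $r\ge1$, apply Lemma 4.2 to the first-round requests. On inputs $\Lambda\nu$, the first answers are known in advance, and each later request costs one linear form of $\nu$. Returning $g_I$ thus gives an $(m,r-1)$-player. Induction and (4) finish the proof, since $w|I|=1/(12(6m)^{3/2})\ge1/(180\,m^{3/2})$. ∎

For one round, distributions with more concentrated mass give a stronger bound.

**Proposition 4.4.** *On a suitable set of $O(m)$ points, every deterministic $(m,1)$-player has worst-case regret $\Omega(1/m)$.*

*Proof.* Let $N=2m+2$, write $x_t=\frac14+\frac t{2N+2}$, and take $T=\{x_0,\dots,x_{N+1}\}$. Let $V\subseteq\mathbb R^N$ be spanned by the all-ones vector and the requests restricted to $x_1,\dots,x_N$. As $\dim V\le N/2$, some standard basis vector is at distance at least $1/\sqrt2$ from $V$.

For half-integers $t\in[\frac12,N+\frac12]$, put $\sigma_t(j)=\mathrm{sgn}(j-t)$. The $j$-th basis vector is $(\sigma_{j-1/2}-\sigma_{j+1/2})/2$. Hence there are such a $t$ and a unit vector $v\perp V$ with $\langle\sigma_t,v\rangle\ge1/\sqrt2$. Define

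$$\nu(x_j)=\frac{|v_j|}{10}\Big(\frac1{|j-t|}+\frac1{\sqrt N}\Big),\qquad1\le j\le N.$$

By Cauchy–Schwarz, these masses sum to at most $(\pi+1)/10<\frac12$. Put the remaining mass on $x_0$ and $x_{N+1}$ so that $x_t$ is a median.

The three distributions $\nu$ and $\nu^\pm=\nu\pm v/(10\sqrt N)$ give the same answers, and hence the same output $g$. Suppose its regret is at most $\varepsilon$ on all three. The first term of (3), applied to $\nu$, gives $\sum_j|v_j|\,|g(x_j)-\sigma_t(j)|\le20(N+1)\varepsilon$. Therefore

$$\langle g,v\rangle\ge1/\sqrt2-20(N+1)\varepsilon.$$

The second term of (3) gives $|\int g\,d\nu^\pm|\le4\varepsilon$, so $\langle g,v\rangle\le40\sqrt N\varepsilon$. Together these imply $\varepsilon=\Omega(1/N)$. ∎

### 4.3 Randomized Learners

The hard instance must now be chosen without seeing the requests. We hide it behind random weights. A *noise vector* $a$ has independent coordinates with density $2\sin^2(\pi x)$ on $[0,1]$.

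**Lemma 4.5.** *For every fixed vector $c$, the total variation distance between $a$ and $a+c$ is at most $\pi\|c\|_2$.*

*Proof.* The joint density $\phi$, extended by zero, is continuously differentiable. The variables $\partial_j\log\phi(a)=2\pi\cot(\pi a_j)$ are independent, with mean 0 and variance $4\pi^2$. The distance is at most $\frac12\int|\langle c,\nabla\phi\rangle|$, which is at most $\pi\|c\|_2$ by Cauchy–Schwarz. ∎

Fix $m$. Call a random instance *$(r,\varepsilon,\alpha)$-hard* if every $(m,r)$-player achieves regret at most $\varepsilon$ with probability at most $\alpha$. By fixing the player's coins, it suffices to check deterministic players.

**Lemma 4.6.** *Let $N=80m$ and $\lambda=1+\ln N$. There is a $(1,\varepsilon,\frac14)$-hard instance on $N$ points with $\varepsilon=10^{-6}/(N\lambda)$.*

*Proof.* Let $x_j=\frac14+\frac j{2N}$ for $1\le j\le N$. Draw a uniform index $t$ and a noise vector $(a_j)_{j\ne t}$. Set

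$$\nu(x_j)=\frac1{8\lambda|j-t|}+\frac{a_j}{4N}\qquad(j\ne t).$$

These masses sum to less than $\frac12$. The rest goes to $x_t$, which is therefore the median.

Fix a player. Let $V$ be spanned by its requests and the all-ones vector, and put $\sigma_t(j)=\mathrm{sgn}(j-t)$. Call $t$ *exposed* if some $u_t\in V$ is within Euclidean distance $\frac12$ of $\sigma_t$ on the coordinates other than $t$.

At most $8m$ indices are exposed. To see this, list them as $t_1<\dots<t_b$, assume $b\ge3$, and let $n=\lfloor(b-1)/2\rfloor$. On the coordinates $t_2,t_4,\dots,t_{2n}$, the vector $(u_{t_{2i-1}}-u_{t_{2i+1}})/2$ is within $\frac12$ of the $i$-th basis vector. The orthogonal projection onto the restriction of $V$ to these coordinates thus has trace at least $3n/4$. So $3n/4\le m+1$, and $b\le2n+2\le8m$.

Fix an unexposed $t$. There is a unit vector $v\perp V$ with $v_t=0$ and $\langle\sigma_t,v\rangle\ge\frac12$. Let $A\subseteq[0,1]^{N-1}$ be the set of noise vectors on which the regret is at most $\varepsilon$. For $a\in A$, (3) gives

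$$\sum_{j\ne t}|g(x_j)-\sigma_t(j)|\le16N\lambda\varepsilon\le\tfrac14,\qquad\Big|\int g\,d\nu\Big|\le4\varepsilon.$$

In particular, $\langle g,v\rangle\ge\frac14$.

Suppose that $a$ and $a+sv$ both lie in $A$. The two distributions differ by $sv/(4N)$, so they produce the same answers and the same $g$. Hence $|s|/(16N)\le8\varepsilon$, and $|s|<10^{-3}$. The ten sets $A+10^{-3}iv$, for $0\le i\le9$, are therefore disjoint. By Lemma 4.5, each has probability at least $\Pr(A)-0.03$. Thus $\Pr(A)\le0.13$. Since $t$ is exposed with probability at most $0.1$, the claim follows. ∎

**Lemma 4.7.** *Suppose there is an $(r,\varepsilon,\alpha)$-hard instance on $N$ points. Then, for every integer $M\ge2$, there is an instance on $O(MN)$ points that is*

$$\Big(r+1,\ \frac{\varepsilon}{4M^2},\ \alpha+\pi\sqrt{2m/M}\Big)\text{-hard}.$$

*Proof.* Divide $(\frac14,\frac34)$ into equal open blocks $I_1,\dots,I_M$ with midpoints $o_j$. Draw independent copies $\nu_1,\dots,\nu_M$ of the hard instance, and let $\bar\nu_j$ be $\nu_j$ rescaled to $I_j$. Independently draw a uniform index $i$ and a noise vector $(a_j)_{j\neq i}$, and set $a_i=1$. With $\delta_x$ denoting a point mass, the new instance is

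$$\nu'=\frac1{2M}\Big[\sum_{j=1}^M\big(\delta_{o_j}+a_j(\bar\nu_j-\delta_{o_j})\big)+\big(M-i+\tfrac12\big)\delta_{1/4}+\big(i-\tfrac12\big)\delta_{3/4}\Big]. \tag{5}$$

It embeds $\nu_i$ in $I_i$ with $w=|I_i|=1/(2M)$.

Fix a deterministic $(m,r+1)$-player, extended arbitrarily to answers that cannot occur. Let $v_j\in\mathbb R^m$ be the value of its first-round forms at $\bar\nu_j-\delta_{o_j}$. Let $W$ have the columns $(v_j)_{j\ne i}$. The first answers are a function of $i$ and $v_i+Wa$, where $a=(a_j)_{j\ne i}$. Put $c=W^+v_i$, with $W^+$ the pseudoinverse.

*The vector $c$ is usually short.* Let $\Pi$ be the orthogonal projection onto the row space of $[v_1\cdots v_M]$, and put $\ell_j=\Pi_{jj}$. Then $\sum_j\ell_j\le m$. Since $i$ is independent of the $v_j$, we get $\mathbb E\,\ell_i\le m/M$. Column $i$ of $\mathrm{Id}-\Pi$ is a linear dependency among the $v_j$. Its $i$-th entry and its squared norm both equal $1-\ell_i$. So, if $\ell_i\le\frac12$,

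$$Wc=v_i,\qquad\|c\|_2^2\le\frac{\ell_i}{1-\ell_i}\le2\ell_i. \tag{6}$$

*Eliminating the first round.* We build an $(m,r)$-player for an unknown $\nu$. It draws $i$, the copies $\nu_j$ for $j\ne i$, and a noise vector $\tilde a$. It considers the signed measure $\tilde\nu$ given by (5) with $\nu_i=\nu$ and $a=\tilde a-c$. The player knows $W$, and $c$ is affine in $\nu$. Hence $\tilde\nu$ is a known affine function of $\nu$.

The new player runs the old one. It supplies the first answers using $W\tilde a$ in place of $v_i+Wa$, which needs no request. It answers each later request on $\tilde\nu$ using one linear form of $\nu$. Finally, it outputs $g_{I_i}$.

Draw $\nu$ from the hard instance, and condition on $i$ and $\nu_1,\dots,\nu_M$. If $\ell_i\le\frac12$, then $v_i+W(\tilde a-c)=W\tilde a$ by (6), so the simulation is a correct run on $\tilde\nu$. By Lemma 4.5, the laws of $\tilde\nu$ and $\nu'$ are within $\pi\sqrt{2\ell_i}$ in total variation. By (4), the conditional probabilities satisfy

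$$\Pr\big[\text{new regret}\le\varepsilon\big]\ \ge\ \Pr\big[\text{old regret on }\nu'\le\varepsilon/(4M^2)\big]-\pi\sqrt{2\ell_i}.$$

This is trivially true when $\ell_i>\frac12$. Averaging and applying Jensen's inequality proves the claim. ∎

**Proposition 4.8.** *There are absolute constants $c_0,c_1>0$ such that, for all $m,r\ge1$, there is an $(r,\varepsilon,\frac12)$-hard instance with*

$$\varepsilon=\frac{c_0}{m\log(2m)}\,(c_1r^2m)^{-2(r-1)}.$$

*Proof.* Start from Lemma 4.6, and apply Lemma 4.7 a total of $r-1$ times with $M=2000r^2m$. Each application adds less than $1/(10r)$ to the success probability. ∎

### 4.4 Summary of the Results

**Theorem 4.9.** *In the setting of Problem 2.2, let $\tau\in[0,1/4]$ and $m\ge2$. For fixed $r$,*

$$e_{\rm det}(m,1)=\Theta(m^{-1}),\qquad e_{\rm det}(m,r)=\Theta(m^{-3r/2})\quad(r\ge2),$$

$$\Omega\big(m^{-(2r-1)}/\log m\big)\ \le\ e_{\rm rand}(m,r)\ \le\ O\big(m^{-(2r-1)}\big).$$

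*The lower bounds hold on instances with $O(m^r)$ strata, even if the output only has to be $\tau$-fair on the true target.*

*With unlimited rounds, the number of statistics needed for excess loss $\varepsilon$ is $\Theta(\log\frac1\varepsilon)$ for deterministic learners and $\Omega(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ for randomized learners.*

*Proof.* For fixed $r$, the upper bounds are Proposition 3.7. The lower bounds follow by combining Proposition 4.1 with Propositions 4.3, 4.4 and 4.8.

A learner that requests $n$ statistics in total is a $(1,n)$-learner, so Propositions 4.3 and 4.8 also give the last two lower bounds. Bisecting $[-2,2)$ and applying Proposition 3.1 takes $\log_2(1/\varepsilon)+O(1)$ statistics. ∎

## 5 When the Table Cannot Be Compressed

Theorem 4.9 measures loss on the target and assumes $Y\notin\boldsymbol U$. The training problem in Section 3.2 of [1] instead minimizes $\mathrm{Loss}_\Delta$, and Section 4 of [1] emphasizes label-dependent selection. Either change makes the number of statistics linear in $k$. We use a standard Gaussian argument from information-based complexity [10, 11].

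**Lemma 5.1.** *Let $\xi\in\mathbb R^d$ have independent standard normal coordinates, each conditioned on $[-3,3]$. Suppose a randomized algorithm adaptively requests fewer than $\lfloor d/20\rfloor$ linear forms of $\xi$ and outputs $v\in[-1,1]^d$. Then $\Pr[\langle v,\xi\rangle\ge d/2]\le e^{-d/25}$.*

*Proof.* Fix the coins, extend the algorithm to all real answers, and first let $\xi$ be unconditioned. Treat $v$ as one more request. After orthonormalizing and padding, there are $n=\lfloor d/20\rfloor$ adaptively chosen orthonormal requests whose span contains $v$. By rotation invariance, their answers are independent standard normals. If $Z$ is the sum of their squares, then $\langle v,\xi\rangle^2\le dZ$, and

$$\Pr[Z\ge d/4]\le e^{-d/16}\,\mathbb E\,e^{Z/4}=e^{-d/16}\,2^{n/2}\le e^{-0.045d}.$$

Conditioning multiplies probabilities by at most $0.997^{-d}\le e^{0.004d}$. ∎

**Proposition 5.2.** *Let $\tau\in[0,1/4]$. For each task below, there are instances with arbitrarily large $k$ on which any learner that succeeds with probability at least $2/3$ on every target needs $\Omega(k)$ statistics, whatever the number of rounds.*

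1. *With $Y\notin\boldsymbol U$, return a $\tau$-fair classifier whose biased loss is within $1/300$ of the least biased loss of a $\tau$-fair classifier.*
2. *With $Y\in\boldsymbol U$, return a $\tau$-fair classifier of excess loss at most $1/300$.*

*Proof.* Draw $\xi$ as in Lemma 5.1. Since $\mathbb E|\xi_1|>0.79$, we have $\|\xi\|_1\ge3d/4$ with probability tending to 1. In both constructions the target is affine in $\xi$, the group totals are fixed, and $k=O(d)$. It suffices to show that, when $\|\xi\|_1\ge 3d/4$, a successful output yields $v\in[-1,1]^d$ with $\langle v,\xi\rangle\ge d/2$.

(1) Let $\boldsymbol X=\boldsymbol U$, and give each group target mass $\frac12$. Group $s_1$ has strata $(i,\pm)$ for $1\le i\le d$, all with label 1. Their target probabilities within the group are $(1\pm\xi_i/6)/(2d)$, and each has biased probability $1/(8d)$. Group $s_0$ has a stratum $u$ with $\eta=1$ and biased probability $\frac14$, and a stratum $u'$ with $\eta=\frac14$ and biased probability $\frac12$. Fix their target probabilities so that $\Pr_\Omega(u\mid s_0,E)=\frac12-\tau$.

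For a classifier $h$, let $\bar f$ be the unweighted mean of $1-h$ over the strata of $s_1$, and let $v_i=h(i,-)-h(i,+)$. The target rejection rate in $s_1$ is $\bar f+\langle v,\xi\rangle/(12d)$. Fairness forces it to be at least $\frac12-h(u')$. Hence

$$\mathrm{Loss}_\Delta(h)=\frac18+\frac{\bar f+h(u')+1-h(u)}4\ \ge\ \frac14-\frac{\langle v,\xi\rangle}{48d}.$$

For comparison, accept $u$ and reject $u'$. In each pair $(i,\pm)$, accept the lighter stratum and reject the heavier one with probability $(1+\|\xi\|_1/(6d))^{-1}\le\frac89$. This rejects exactly half of $s_1$ on the target, so it is $\tau$-fair. Its biased loss is at most $\frac18+\frac19=\frac14-\frac1{72}$. Since $\frac1{72}-\frac1{300}>\frac1{96}$, success implies $\langle v,\xi\rangle\ge d/2$.

(2) The features are $(s,i,b)$ with $1\le i\le d$ and $b=\pm1$. Let $\boldsymbol U=\boldsymbol X\cup\{Y\}$, let $\Delta$ be uniform, and set

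$$\Pr\nolimits_\Omega(s,i,b,y)=\frac{1+b(2y-1)\xi_i/6}{8d}.$$

With $v_i=\frac12\sum_s\big(h(s,i,1)-h(s,i,-1)\big)$, the target loss is $\frac12-\langle v,\xi\rangle/(12d)$. The classifier that accepts when $b\xi_i>0$ is $0$-fair and has $\langle v,\xi\rangle=\|\xi\|_1$. Success therefore implies $\langle v,\xi\rangle\ge\|\xi\|_1-d/25\ge d/2$. ∎

Since $k$ statistics determine the target, both bounds are tight up to a constant factor. In part (2), the difficulty is already present without a fairness constraint. In part (1), the unconstrained optimum is known from $\Delta$ alone. The whole cost comes from measuring loss and fairness on different populations.

## 6 Related Work

Zhu et al. [1] derive consistent ranges from a given external source. Bareinboim et al. [12] give graphical conditions for recovering a distribution from selected data and external marginals. We keep the certificate of [1], but let the learner choose the external statistics and ask how many it needs.

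The threshold form of optimal fair classifiers is well known [2, 3, 4], as is searching over a single fairness parameter [13]. We do not claim the histogram and bisection upper bounds as new. Yin et al. [14] use quantile sketches for fair post-processing in federated learning. Minimax rates for fair classification from samples appear in [15, 16]. Sample lower bounds do not apply to exact aggregates, and we know of no earlier lower bound on the trade-off between statistics and rounds for fair learning.

The closest technical result is due to Gopalan et al. [17]. They show that convex Lipschitz functions on an interval have $\varepsilon$-approximate dimension $\tilde\Theta(\varepsilon^{-2/3})$, so that many non-adaptive statistics suffice to minimize such losses. Their construction combines a grid with codes for dyadic intervals, as our deterministic Sketch does. Producing a fair classifier also requires controlling its acceptance rates. Proposition 4.4 shows that this is strictly harder in one round, and Theorem 4.9 shows that the exponent $3/2$ per round is the deterministic optimum from two rounds on.

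Round lower bounds for medians are classical when memory or communication is limited [8, 9]. For linear queries, Assadi et al. [18] and Chakrabarti and Stoeckl [19] prove deterministic round trade-offs for finding an element in the support of a vector. Sikorski [20] shows that bisection is optimal for root finding with general linear information. In our problem the error is a product of a length and a mass, and the exponents depend on how fast the two can shrink together. The constructions that limit this speed, Lemmas 4.2 and 4.7, are to our knowledge new.

## 7 Conclusions

When selection depends only on the features and loss is measured on the target, CRAB's table can be replaced by a number of statistics that does not depend on its size. For statistical parity and equality of opportunity with tolerance at most $1/4$, we determined the optimal exponent for every fixed number of rounds, with and without randomization. For CRAB's biased-loss objective, and for label-dependent selection, no more than a constant factor can be saved in the worst case.

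A factor of $\log m$ remains between the randomized bounds, and a factor of $\log\log(1/\varepsilon)$ remains for randomized learners with unlimited rounds. Our upper bounds assume exact answers, a known biased distribution and unrestricted classifiers. Noisy answers, restricted model classes and fairness notions with several constraints, such as equality of odds, are left open.
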